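# Self-Organized Marginality of Sparse Neuronal Networks with Broadly Heterogeneous Timescales

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random matrix theory of sparse neuronal Jacobians [arXiv:2512.12767], the spectral edge touches the stability boundary only if weights and gains satisfy an equality. We prove that sufficiently heterogeneous timescales make the nonlinear dynamics enforce this equality for the *time-averaged* gains. We consider untrained sparse networks of logistic neurons, possibly purely inhibitory, with a balancing tonic drive and independent additive noise. The network size, the mean degree and the logarithmic width of the timescale distribution tend to infinity, in that order. In this limit we determine the long-time correlations at every coupling strength, without assuming stationarity. Above an explicit coupling threshold, the edge condition holds exactly throughout a continuum of timescales. The fluctuations form an ultrametric hierarchy governed by a Parisi-type equation. The time-averaged firing pattern is reproducible across trials, while its squared displacement grows as the square root of a small memory trace held by the slowest neurons. The proof combines a stability inequality forced by the noise with a sum rule.

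## I. Introduction

A network that stores information must be stable enough to retain a cue and sensitive enough to react to the next one. Both are possible near the edge of stability, but a random network reaches this edge only at one value of its coupling [1]. Proposed ways around this tuning problem add structure or feedback: depressing synapses [2], gates that freeze part of the network [3], a modular hierarchy [4], or a dynamical gain [5].

Chotibut, Evnin and Horinouchi [6] studied the role of heterogeneous timescales, motivated by networks trained with noise on working memory tasks [7]. In those networks, recurrent feedback is carried by a sparse inhibitory core with Jacobian

$$J=\mathcal T^{-1}(-\mathbb 1+W\mathcal H).$$

The diagonal matrices $\mathcal T$ and $\mathcal H$ contain the timescales $\tau_i$ and the gains $h_i$. Treating the three matrices as independent, they derived at large mean degree the spectral edge condition

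$$g^2\,\mathbb E\frac{h^2}{|1+z\tau|^2}=1, \tag{1}$$

where $g^2$ is the mean degree times the second moment of a nonzero weight. The edge passes through the origin when $g^2\mathbb Eh^2=1$. Ref. [6] ends by identifying such an equality as a tuning requirement for working memory.

The timescales drop out of this requirement. The gains, however, are produced by the dynamics, and the dynamics depends on the timescales. Can heterogeneity do the tuning by itself?

We prove that it can, in the limit of large size, large degree and very broad heterogeneity specified in Sec. II. Let $\kappa_0$ be the value of $g^2\mathbb Eh^2$ in the static mean-field state; it grows without bound with $g$. Let $\bar h$ be the gain of a neuron averaged along the actual noisy trajectory over at least the longest timescale. Then

$$g^2\,\mathbb E\bar h^2\longrightarrow\min\{1,\kappa_0\}. \tag{2}$$

The marginal point thus becomes a marginal phase. In this phase, the gains averaged over a window of length $\ell$ satisfy (1) at $z=i/\ell$ for a continuum of widely separated $\ell$. We also find the correlations across these scales and the response to a remembered cue.

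The intuition is as follows. On a given timescale, slower neurons are frozen and faster ones form a feedback loop. If the loop gain exceeds one, fluctuations grow until saturation reduces it. When there are very many timescales, each carries a vanishing share of the power, so the balance on each scale is linear and requires a gain of exactly one.

Our starting point is the dynamical mean-field theory of Sompolinsky, Crisanti and Sommers [1], extended to diluted inhibitory networks in [8]. Equations of this kind have been justified on finite time intervals [9], while their long-time analysis usually starts from a stationary ansatz. For identical timescales, the stationary chaotic solution of the standard model has an effective gain close to, but strictly below, one [10]. Mean-field studies of heterogeneous neurons have found broad ranges of correlation times [11] and shifts of the onset of chaos [12].

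The closest precedent for our mechanism is frozen stabilization [3], which uses state-dependent gates. Our limiting state resembles Parisi's solution of the spin glass [13] and its interpretation through a hierarchy of timescales [14,15]. Here the couplings are nonreciprocal, and the hierarchy of overlaps is derived from the equations of motion. To our knowledge, neither (2) nor this hierarchy has been obtained before for such networks.

*Outline.* Section II defines the model and states the results. Section III solves the Parisi-type equation and proves the stability inequality. Section IV establishes the sum rule and completes the proofs. Section V discusses their scope. Appendix A derives the mean-field limit. Appendix B shows that the left side of (1) remains the loop gain when the gains depend on the weights.

## II. From a sparse inhibitory network to a marginality condition

### A. The network and its windowed Jacobians

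Let $\sigma(x)=1/(1+e^{-x})$, and consider

$$\tau_i\,dx_i=\Big[-x_i+\sum_{j=1}^N W_{ij}\sigma(x_j)+\theta\Big]dt+\nu\,dB_i . \tag{3}$$

The following assumptions hold throughout, with all random ingredients independent.

1. **Sparse connectivity.** Each $W_{ij}$ vanishes with probability $1-k/N$ and is otherwise distributed as $w/\sqrt k$. The variable $w$ has all moments finite, with $\mathbb Ew\le0$ and $\mathbb Ew^2=g^2>0$. Purely inhibitory weights and Gaussian weights with negative mean are included.
2. **Balance.** The tonic drive $\theta=-\frac12\sqrt k\,\mathbb Ew$ cancels the mean inhibition at half-maximal firing.
3. **Noise and cue.** The $B_i$ are standard Brownian motions and $\nu>0$. The initial values $x_i(0)$, which represent a cue, are centered Gaussians of variance $a_{\rm in}\ge0$.
4. **Timescales.** We set $\tau_i=\tau(v_i)$, where $v_i$ is uniform on $[0,1]$ and $\tau(v)=e^{L\lambda(v)}$. The function $\lambda$ is continuous and strictly increasing on $[0,\infty)$, with $\lambda(0)=0$.

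Thus $v_i$ is the fraction of neurons faster than neuron $i$. The choice $\lambda(v)=v$ gives log-uniform timescales. For a bounded observable $X$, we write

$$X\rightsquigarrow x\quad\text{if}\quad\lim_{L\to\infty}\ \limsup_{k\to\infty}\ \limsup_{N\to\infty}\ \mathbb E|X-x|=0 .$$

Fix $b>0$ and observe the network on $[0,T)$, where $T=\tau(b)$. If $b<1$, a fraction $1-b$ of the neurons has no time to move.

For $0<u\le b$, halve $[0,T)$ repeatedly until the pieces have length in $[\tau(u),2\tau(u))$. We call these pieces *$u$-windows*. The $0$-windows are single points. For a window $Q$, let $\bar h_i^Q$ be the average of $\sigma'(x_i(t))$ over $Q$. These are the gains of the Jacobian averaged over $Q$, and its *edge function* is the left side of (1):

$$\kappa^Q(z)=\frac{g^2}N\sum_i\frac{(\bar h_i^Q)^2}{|1+z\tau_i|^2}. \tag{4}$$

Marginality in this paper means that this function equals one. By Appendix B, $\kappa^Q(i\omega)$ is the factor by which each passage through the feedback loop multiplies the power of a random signal of frequency $\omega$.

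### B. A Parisi-type equation

Put $\psi=\sigma-\frac12$. For centered jointly Gaussian $X,Y$ with variances $a,a'$ and covariance $x$, define

$$f_n(x;a,a')=\mathbb E\,\psi^{(n)}(X)\psi^{(n)}(Y),\qquad F_n(x,a)=f_n(x;a,a),$$

and write $f=f_0$, $F=F_0$. We use $\wedge$ for the minimum.

Given $S,I>0$, a *profile* is a compactly supported measure $\mu$ of mass $S$ on $[0,\infty)$ with the following property. If $[c,q]$ is the convex hull of its support, then

$$\Phi(x)=I+\int F(x\wedge a,a)\,\mu(da)\quad\text{is 1-Lipschitz on }[0,\infty),\qquad \Phi(x)=x\ \text{ on }[c,q]. \tag{5}$$

The measure will describe the variances of the moving neurons, and $I$ the power of their frozen input. The static mean-field state is defined by

$$q_0=I+SF(q_0,q_0),\qquad \kappa_0=SF_1(q_0,q_0). \tag{6}$$

The solution $q_0$ is unique because $\psi(x)/x$ decreases in $|x|$, so that $F(a,a)/a$ decreases in $a$.

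**Proposition 1.** *There is exactly one profile. If $\kappa_0\le1$, it is $S\delta_{q_0}$. If $\kappa_0>1$, then $c<q$, and $\mu$ consists of an atom of mass $1/F_1(q,q)$ at $q$ and a positive density $\rho$ on $[c,q]$ satisfying*

$$F_1(x,x)\rho(x)=\frac{F_2(x,q)}{F_1(q,q)}+\int_x^qF_2(x,a)\rho(a)\,da. \tag{7}$$

*The decreasing quantile function $\mathsf a_{S,I}:[0,S]\to[c,q]$ of $\mu$ is continuous. It is Lipschitz in $I$ in the supremum norm, uniformly for $S,I$ in compact subsets of $(0,\infty)$.*

### C. Main results

For the network (3), take

$$S=g^2(b\wedge1),\qquad I=\frac{g^2}4+g^2(1-b)_+F(a_{\rm in},a_{\rm in}),\qquad A(v)=\mathsf a_{S,I}\big(g^2(v\wedge1)\big). \tag{8}$$

Since $q_0\le g^2/2$, the number $F_1(q_0,q_0)$ is at least of order $1/g$ for large $g$. Hence $\kappa_0>1$ for all sufficiently strong couplings. When $\kappa_0>1$, set

$$u_*=\frac1{g^2F_1(q,q)}<b\wedge1 .$$

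Then $A=q$ on $[0,u_*]$, and $A$ decreases strictly to $c$ on $[u_*,b\wedge1]$.

**Theorem 1 (marginality).** *Under assumptions 1–4, let $0<u\le b$ and let $Q$ be a uniformly chosen $u$-window. Then*

$$\kappa^Q\big(i/\tau(u)\big)\rightsquigarrow\min\{1,\ g^2(u\wedge1)F_1(q,q)\}. \tag{9}$$

*If $\kappa_0>1$, the limit is therefore $1$ for every $u\in[u_*,b]$. If $b\ge1$, then also $\kappa^{[0,T)}(0)\rightsquigarrow\min\{1,\kappa_0\}$.*

**Theorem 2 (hierarchy of overlaps).** *Under assumptions 1–4, let $0\le u\le b$. Choose $t$ uniformly in $[0,T)$ and $s$ uniformly in the $u$-window containing $t$. Then*

$$\frac{g^2}N\sum_i\sigma(x_i(t))\,\sigma(x_i(s))\rightsquigarrow A(u). \tag{10}$$

*If $b\ge1$, this statement and Theorem 1 also hold with $[0,T)$ replaced by $[t_0,t_0+T)$, for any deterministic $t_0=t_0(L)\ge0$.*

The overlap of two typical states depends only on the scale of the window they share, and decreases with that scale. This is dynamic ultrametricity in the sense of [15]. The power between scales $u<u'$ is $A(u)-A(u')$. For log-uniform timescales and $\kappa_0>1$, this power is comparable to $u'-u$ within $[u_*,b\wedge1]$. The spectrum is thus of $1/f$ type after coarse-graining over such frequency bands. None of the limits depends on $\nu$ or $\lambda$.

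For the last result, run two trials with the same weights and timescales and independent noises. Let the pairs $(x_i(0),x_i'(0))$ be independent centered Gaussians with variances $a_{\rm in}$ and covariance $a_\times\in[0,a_{\rm in}]$. The neurons that remain frozen retain a trace of the difference between the cues, of size

$$\epsilon=g^2(1-b)_+\big[F(a_{\rm in},a_{\rm in})-F(a_\times,a_{\rm in})\big].$$

**Theorem 3 (reproducibility and sensitivity).** *Under assumptions 1–4, let $\bar\sigma_i,\bar\sigma_i'$ be the firing rates in the two trials, averaged over $[0,T)$. Then*

$$\frac{g^2}N\sum_i(\bar\sigma_i-\bar\sigma_i')^2\rightsquigarrow d(\epsilon)=2(c-R),$$

*where $R$ is the unique solution of $\Phi(R)-R=\epsilon$ in $[0,c]$. In particular, $d(0)=0$. For fixed $b<1$ and $a_{\rm in}>0$, as $\epsilon\downarrow0$,*

$$d(\epsilon)\sim\frac{2\epsilon}{1-\kappa_0}\quad\text{if }\kappa_0<1,\qquad d(\epsilon)\sim\sqrt{\frac{8\epsilon}{\int F_2(c,a)\,\mu(da)}}\quad\text{if }\kappa_0\ge1. \tag{11}$$

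*Analytic strategy.* A neuron with label $v$ effectively averages its input over $v$-windows, so the neurons form a martingale indexed by timescale. Noise prevents the loop gain from exceeding one on any scale. The self-consistency equation then bounds the temporal fluctuations of the overlaps by those of the variances, as in the sum rules of spin glass theory [16]. An induction from fast to slow scales removes both kinds of fluctuation and leaves (5).

## III. Mean-field theory with a continuum of timescales

### A. The Gaussian kernel and the mean-field equations

Gaussian integration by parts shows that $f_n=\partial_x^nf$. It also shows that all derivatives of $f$ are bounded and continuous on the closed cone of covariance matrices.

The logistic law is a Gaussian scale mixture [17]: $\sigma(x)=\mathbb P(\sqrt\xi\,Z\le x)$ for a positive random variable $\xi$ and an independent standard Gaussian $Z$. The arcsine formula for Gaussian signs gives, with an independent copy $\xi'$,

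$$f(x;a,a')=\frac1{2\pi}\mathbb E\arcsin\frac{x}{\sqrt{(a+\xi)(a'+\xi')}}=\sum_{n\ \rm odd}\gamma_n(a)\gamma_n(a')\,x^n. \tag{12}$$

Here $\gamma_n(a)$ is a positive multiple of $\mathbb E(a+\xi)^{-n/2}$. Therefore

$$f,\ f_1,\ f_2,\ f_3>0,\qquad \partial_aF<0,\qquad\partial_aF_1<0\qquad\text{for }x>0. \tag{13}$$

The weak inequalities hold at $x=0$, and $f_1>0$ everywhere.

Let $\varrho$ be $g^2$ times Lebesgue measure on $[0,1]$. The mean-field equations involve a centered Gaussian process $\eta$ with covariance $C$, independent of $x(0)\sim\mathcal N(0,a_{\rm in})$ and of a Brownian motion $B$:

$$x_v(t)=e^{-t/\tau(v)}x(0)+\frac1{\tau(v)}\int_0^te^{-(t-p)/\tau(v)}\big[\eta(p)\,dp+\nu\,dB_p\big], \tag{14}$$

$$C(t,s)=\int\mathbb E\,\sigma(x_v(t))\sigma(x_v(s))\,\varrho(dv)=\frac{g^2}4+\int f\big(R_v(t,s);R_v(t,t),R_v(s,s)\big)\varrho(dv). \tag{15}$$

The covariance of $x_v$ is

$$R_v=P_vC+a_{\rm in}e^{-(t+s)/\tau(v)}+n_v,\qquad n_v(t,s)=\frac{\nu^2}{\tau(v)^2}\int_0^{t\wedge s}e^{-(t+s-2p)/\tau(v)}dp. \tag{16}$$

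Here $C$ is extended by zero to negative times, and

$$(P_vX)(t,s)=\int_0^\infty\!\!\int_0^\infty e^{-p-p'}X\big(t-\tau(v)p,\ s-\tau(v)p'\big)\,dp\,dp' .$$

**Lemma 1.** *Equations (14)–(15) have a unique solution with continuous covariance, and $g^2/4\le C\le g^2/2$. Fix $L,t,s$, a bounded measurable function $\phi$, and $n\in\{0,1\}$. As $N\to\infty$ and then $k\to\infty$,*

$$\frac{g^2}N\sum_i\phi(v_i)\,\sigma^{(n)}(x_i(t))\,\sigma^{(n)}(x_i(s))\to\int\phi(v)\,\mathbb E\,\sigma^{(n)}(x_v(t))\,\sigma^{(n)}(x_v(s))\,\varrho(dv)$$

*in probability. The same holds across two trials. Their fields $\eta,\eta'$ are jointly Gaussian, with cross-covariance $\int\mathbb E\,\sigma(x_v(t))\sigma(x_v'(s))\,\varrho(dv)$.*

The proof is in Appendix A. By bounded convergence, it remains to prove the theorems for (14)–(15) as $L\to\infty$. Below, $K$ denotes constants independent of $L$, of the labels and of the windows.

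### B. Solving the profile equation

We prove Proposition 1. In this subsection $K$ is uniform for $S,I$ in compact subsets of $(0,\infty)$.

*Step 1: A Volterra equation.* Write $m(x)=\mu((x,\infty))$. The right derivative of $\Phi$ is

$$\Phi'(x)=\int_{(x,\infty)}F_1(x,a)\,\mu(da)=F_1(x,x)m(x)-\int_x^\infty|\partial_aF_1(x,a)|\,m(a)\,da. \tag{17}$$

For $q\ge0$, let $m_q=0$ on $[q,\infty)$, and let it solve

$$F_1(x,x)m_q(x)=1+\int_x^q|\partial_aF_1(x,a)|\,m_q(a)\,da\qquad\text{on }[0,q).$$

This linear Volterra equation has a unique solution, which is smooth and satisfies $m_q(q-)=1/F_1(q,q)$. Differentiating its first form in (17) shows that $\rho=-m_q'$ solves (7). The kernel and source of (7) are positive, so $\rho>0$ on $(0,q)$. Positivity and Gronwall's inequality also give, for bounded $q\le\tilde q$,

$$0\le m_{\tilde q}-m_q\le K(\tilde q-q)\qquad\text{on }[0,q). \tag{18}$$

For a profile, $c=\Phi(c)\ge I$. The equality $\Phi'=1$ gives $m=m_q$ on $[c,q)$, and $\Phi'(c-)\le1$ gives $m_q(c-)\ge S$. Hence $m=S\wedge m_q$.

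*Step 2: Existence.* Conversely, take the measure of mass $S$ with tail $S\wedge m_q$, placing any missing mass at zero. It has $\Phi'=1$ on $[c,q)$ and $0\le\Phi'\le\Phi'(c-)\le1$ on $[0,c)$. It is therefore a profile for

$$I=q-\int F(a,a)\,\mu(da)$$

whenever this number is positive. By (18), this number is continuous in $q$. It vanishes at $q=0$ and is at least $q-S/4$, so it takes every positive value.

*Step 3: Uniqueness and Lipschitz dependence.* Take profiles for $(S,I)$ and $(S,\tilde I)$ with $q\le\tilde q$. Then $m\le\tilde m$ and $c\le\tilde c$. Since $\tilde\Phi$ is 1-Lipschitz and fixes $\tilde c$, we have $\tilde\Phi(c)\ge c=\Phi(c)$. Moreover,

$$\Phi(c)=I+SF(c,c)-\int_c^\infty|\partial_aF(c,a)|\,m(a)\,da,$$

and likewise for $\tilde\Phi(c)$. Subtracting gives

$$\tilde I-I\ge\int_c^\infty|\partial_aF(c,a)|\,(\tilde m-m)\,da\ge(\tilde q-q)/K.$$

The last step uses $m=0$ and $\tilde m\ge S\wedge16$ on $[q,\tilde q)$, which follows from $F_1\le1/16$. This proves uniqueness.

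The quantile function is the generalized inverse of $m_q$. By (7), the slopes of $m_q$ and $m_{\tilde q}$ are at most $-1/K$ between $c$ and their respective endpoints. Together with (18), this gives continuity and the Lipschitz bound.

Finally, $S\delta_q$ is a profile exactly when $q=q_0$ and $\kappa_0\le1$. In all other cases $c<q$, and $m=S\wedge m_q$ has the stated form. ∎

### C. Neurons as window averages

Write $\|X\|^2=\mathbb EX^2$. Brackets $\langle\cdot\rangle$ denote the time average over the observation interval, and $\|y\|_T^2=\langle\|y(t)\|^2\rangle$. The average over a window $Q$, or over $Q\times Q$ for a function of two times, is $\langle\cdot\rangle_Q$. Quantities attached to windows are regarded as step functions of time.

For $v\le b$, let $M_v(t)$ be the average of $\eta$ over the $v$-window containing $t$. For $v>b$, put $M_v=x(0)$. Define

$$r_v(t,s)=\mathbb E\,M_v(t)M_v(s),\qquad a_v(t)=r_v(t,t).$$

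For $v\le b$ these are averages of $C$, so they lie in $[g^2/4,g^2/2]$. The windows are nested, so $\|M_v-M_{v+\delta}\|_T^2=\|M_v\|_T^2-\|M_{v+\delta}\|_T^2$. Integration gives

$$\int_0^{b-\delta}\|M_v-M_{v+\delta}\|_T^2\,dv\le g^2\delta. \tag{19}$$

**Lemma 2.** *The error $e(t)=\int_0^1\|x_v(t)-M_v(t)\|\,dv$ satisfies $\langle e\rangle\to0$.*

*Proof.* The integrand is uniformly bounded. The noise term in (14) has variance at most $\nu^2/2\tau(v)$, which tends to zero for $v>0$. For $v>b$, we have $T/\tau(v)\to0$, so $\|x_v-x(0)\|_T\to0$.

For $\delta<v<b-\delta$, the initial term vanishes in $\|\cdot\|_T$. Split

$$\eta=M_{v+\delta}+(M_{v-\delta}-M_{v+\delta})+(\eta-M_{v-\delta}).$$

The first term is constant on $(v+\delta)$-windows, so the exponential filter in (14) reproduces it with squared error $O(\tau(v)/\tau(v+\delta))$. The last term has a primitive of norm $O(\tau(v-\delta))$. Integration by parts bounds its filtered version by $O(\tau(v-\delta)/\tau(v))$. The filter is a contraction for $\|\cdot\|_T$, so

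$$\|x_v-M_v\|_T\le2\|M_{v-\delta}-M_{v+\delta}\|_T+o(1).$$

Integrate in $v$, use (19), and let $\delta\to0$. ∎

If $b\ge1$, the same proof works on $[t_0,t_0+T)$, because $\|x_v(t_0)\|\le K$. The position of the observation interval is used nowhere else in the proofs of Theorems 1 and 2.

Since $f$ is Lipschitz, (15) now becomes

$$C(t,s)=\frac{g^2}4+\int f\big(r_v(t,s);a_v(t),a_v(s)\big)\varrho(dv)+O\big(e(t)+e(s)\big). \tag{20}$$

### D. Noise forbids supercritical windows

For a $u$-window $Q$, define the loop gain of the faster neurons by

$$\kappa_u(Q)=\int_0^u\big\|\langle\sigma'(M_v)\rangle_Q\big\|^2\varrho(dv)=\int_0^u\big\langle f_1(r_v(t,s);a_v(t),a_v(s))\big\rangle_Q\,\varrho(dv). \tag{21}$$

**Proposition 2 (stability inequality).** *Fix $U\in(0,b]$. For a $U$-window $Q$, let*

$$\zeta_Q=\sup_{0<u\le U}\big(\langle\kappa_u\rangle_Q-1\big)_+ .$$

*Then $\langle\zeta_Q\rangle\to0$.*

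*Proof.* In Steps 1–3, fix $0<\delta<u<b\wedge1$ and a $u$-window $Q=[t_1,t_1+\ell)$ other than the first. Let $Q^-$ be the preceding window, and put $\Delta_Q=\|\langle\eta\rangle_Q-\langle\eta\rangle_{Q^-}\|$.

*Step 1: Remove the fresh noise.* Let $n_v^+$ be the part of the integral in (16) with $p>t_1$. We construct a solution of

$$\tilde C=\frac{g^2}4+\int f\big(\tilde R_v;R_v(t,t),R_v(s,s)\big)\varrho(dv),\qquad\tilde R_v=P_v\tilde C+a_{\rm in}e^{-(t+s)/\tau(v)}+n_v-n_v^+ .$$

This equation describes two trials that share their noise until time $t_1$. Iterate it from $\tilde C=0$. By (13), the iterates increase and stay below $C$. By (12) and the Schur product theorem, they are positive semidefinite kernels. Their limit $\tilde C$ has both properties.

Put $D=C-\tilde C\ge0$, extended by zero to negative times. On $\{t\wedge s\le t_1\}$ we have $D\le K\int P_vD\,\varrho(dv)$, so $D=0$ there by Gronwall's inequality. Testing the positivity of $\tilde C$ against $\mathbf 1_Q-\mathbf 1_{Q^-}$ therefore gives $\langle D\rangle_Q\le\Delta_Q^2$.

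We have $R_v-\tilde R_v=P_vD+n_v^+\ge0$. Since $P_v$ averages over earlier times, it follows that

$$\langle R_v-\tilde R_v\rangle_Q\le\Delta_Q^2+\nu^2/\tau(v). \tag{22}$$

*Step 2: A positive supersolution.* Let $G_v=f_1(\tilde R_v;R_v(t,t),R_v(s,s))$, so that $1/K\le G_v\le1/16$. Convexity of $f$ in $x\ge0$ gives

$$D\ge\int G_v\,(P_vD+n_v^+)\,\varrho(dv).$$

On $Q^\circ=[t_1+1,t_1+\ell)^2$ and for $u\le v\le1$, we have $n_v^+\ge\nu^2e^{-4}\tau(1)^{-2}$. For large $L$, the noise terms thus contribute at least $g^2\tau(1)^{-3}$ on $Q^\circ$.

Define $Y=D+\tau(1)^{-3}$ on all of $\mathbb R^2$, and put $y_v=P_vY/Y$. Then

$$\int_0^uG_v\,y_v\,\varrho(dv)\le1\ \text{ on }Q^\circ,\qquad|\log Y|\le KL\ \text{ on }\mathbb R^2. \tag{23}$$

*Step 3: Take logarithms.* We use the logarithmic device behind the Donsker–Varadhan formula [18]. Let $\chi(y)=y$ for $y\le1$ and $\chi(y)=1+\log y$ for $y\ge1$. Then $1+\log y\le\chi(y)\le y$ and $\chi(y)^2\le2y$.

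The set $(Q\times Q)\setminus Q^\circ$ has relative area at most $2/\tau(u)$, and $\chi(y_v)\le KL$ everywhere. Hence (23) gives

$$\int_0^u\langle G_v\chi(y_v)\rangle_Q\,\varrho(dv)\le1+o(1),\qquad\int_0^u\langle\chi(y_v)^2\rangle_Q\,\varrho(dv)\le K. \tag{24}$$

For $v\le u-\delta$, put $\hat G_v=f_1(r_{v+\delta}(t,s);a_{v+\delta}(t),a_{v+\delta}(s))$. This function is constant on each product of two $(v+\delta)$-windows. Jensen's inequality gives

$$\chi(y_v)\ge1+P_v\log Y-\log Y.$$

The operator $P_v$ averages translations of mean size $O(\tau(v))$. The average of $P_v\log Y-\log Y$ over each such product is therefore $O(L\tau(v)/\tau(v+\delta))$, which is $o(1)$ uniformly in $v$. Consequently,

$$\int_0^{u-\delta}\langle\hat G_v\chi(y_v)\rangle_Q\,\varrho(dv)\ge\int_0^{u-\delta}\langle\hat G_v\rangle_Q\,\varrho(dv)-o(1)\ge\kappa_u(Q)-K\delta-o(1). \tag{25}$$

The two kernels are bounded and satisfy

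$$|G_v-\hat G_v|\le K\big[(R_v-\tilde R_v)+\|x_v(t)-M_{v+\delta}(t)\|+\|x_v(s)-M_{v+\delta}(s)\|\big].$$

Compare (24) with (25) by Cauchy–Schwarz, and average over the $u$-windows. The first window has vanishing weight, and we set $\Delta_Q=0$ there. Using (22), (19) and Lemma 2, we obtain

$$\langle(\kappa_u-1)_+\rangle\le K\sqrt\delta+K\langle\Delta_Q^2\rangle^{1/2}+o(1). \tag{26}$$

*Step 4: Average over scales.* For any $\delta'\in(0,b-u)$, all but a vanishing fraction of adjacent $u$-windows lie in a common $(u+\delta')$-window. Thus

$$\langle\Delta_Q^2\rangle\le4\|M_u-M_{u+\delta'}\|_T^2+o(1).$$

By (19), the integral of the left side over $u$ tends to zero. Integrating (26) and letting $\delta\to0$ yields

$$\int_0^{b\wedge1}\langle(\kappa_u-1)_+\rangle\,du\to0. \tag{27}$$

Now let $Q$ be a $U$-window. For $u'<u\le U$, Jensen's inequality in (21) gives

$$\langle\kappa_u\rangle_Q\le\langle\kappa_{u'}\rangle_Q+\varrho([u',u]).$$

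Average this over $u'\in[(u\wedge1)-\delta,\ u\wedge1]$, and use $\kappa_u\le g^2\delta$ when $u\le\delta$. The result is

$$\zeta_Q\le g^2\delta+\frac1\delta\int_0^{U\wedge1}\langle(\kappa_{u'}-1)_+\rangle_Q\,du' .$$

Average over $Q$, apply (27), and let $\delta\to0$. ∎

## IV. Self-organization to the spectral edge

So far the loop gain is bounded only from above, and the variances $a_v(t)$ could still oscillate on any scale. We now show that they settle to the profile.

### A. A sum rule

Fix $U\in(0,b]$ and a $U$-window $Q$. The input power from slower neurons,

$$I_U(t)=\frac{g^2}4+\int_U^\infty F(a_v(t),a_v(t))\,\varrho(dv)\in[g^2/4,\ g^2/2],$$

is constant on $Q$. For $v\le U$, let $\bar a_v=\langle a_v\rangle_Q$. This is nonincreasing in $v$ by Jensen's inequality. Put

$$\Phi_Q(x)=I_U+\int_0^UF(x\wedge\bar a_v,\bar a_v)\,\varrho(dv),$$

$$V_Q=\int_0^U\operatorname{Var}_Q(a_v)\,\varrho(dv),\qquad\mathcal E_Q=V_Q+\langle e\rangle_Q+\zeta_Q,$$

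where $\operatorname{Var}_Q$ is the variance for a uniform time in $Q$.

For $0\le u\le U$, choose $t$ uniformly in $Q$ and $s$ uniformly in the $u$-window of $t$. Write $\operatorname{Var}_{Q,u}$ for the variance under this law. The mean of $C(t,s)$ is $\bar a_u$. For $v\ge u$, we have $r_v(t,s)=a_v(t)=a_v(s)$. For $v<u$, the conditional mean of $r_v(t,s)$ given the $u$-window is $a_u$. Hence $r_v$ has mean $\bar a_u\wedge\bar a_v$ for every $v\le U$, and

$$\operatorname{Var}_{Q,u}(r_v)\ge\operatorname{Var}_Q(a_u)\qquad(v<u). \tag{28}$$

**Lemma 3.** *For every $u\in[0,U]$,*

$$\int_0^u\operatorname{Var}_{Q,u}(r_v)\,\varrho(dv)\le K\mathcal E_Q. \tag{29}$$

*Moreover, $0\le\Phi_Q'\le1+K\mathcal E_Q$, and $|\Phi_Q(x)-x|\le K\mathcal E_Q$ on $[\bar a_U,\bar a_0]$.*

*Proof.* The triples $(r_v(t,s),a_v(t),a_v(s))$ lie in the compact convex set

$$\{(x,a,a'):\ g^2/4\le x\le\sqrt{aa'},\ \ 0\le a,a'\le g^2/2\}.$$

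On this set $f_2$ and $f_3$ are bounded below by a positive constant, by (13). The mixed second derivatives can be absorbed by Young's inequality. Thus, for some $\beta>0$, the Hessians of $f$ and $f_1$ both dominate $\operatorname{diag}(2\beta,-K,-K)$. Taylor's formula about the mean gives, for $n=0,1$,

$$\text{mean of }f_n(r_v;a_v(t),a_v(s))\ \ge\ F_n(\bar a_u\wedge\bar a_v,\bar a_v)+\beta\operatorname{Var}_{Q,u}(r_v)-K\operatorname{Var}_Q(a_v). \tag{30}$$

Average (20) and use (30) with $n=0$:

$$\bar a_u-\Phi_Q(\bar a_u)\ge\beta\int_0^u\operatorname{Var}_{Q,u}(r_v)\,\varrho(dv)-K\mathcal E_Q. \tag{31}$$

For $u=0$, all three arguments of $f$ equal $a_v(t)$. Taylor's formula then also gives the opposite bound

$$\bar a_0-\Phi_Q(\bar a_0)\le K\mathcal E_Q. \tag{32}$$

Next, (21) and (30) with $n=1$ give

$$\int_0^uF_1(\bar a_u,\bar a_v)\,\varrho(dv)\le\langle\kappa_u\rangle_Q+KV_Q\le1+K\mathcal E_Q.$$

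The derivative $\Phi_Q'(x)$ is the integral of $F_1(x,\bar a_v)$ over the initial interval $\{v:\bar a_v>x\}$. For $u$ in this interval and $v\le u$, we have $F_1(x,\bar a_v)\le F_1(\bar a_u,\bar a_v)$. Letting $u$ approach the end of the interval proves $\Phi_Q'\le1+K\mathcal E_Q$.

Thus $x-\Phi_Q(x)$ is nondecreasing on $[\bar a_U,\bar a_0]$, up to an error $K\mathcal E_Q$. By (32), it is at most $K\mathcal E_Q$ throughout this interval. By (31) with $u=U$, it is at least $-K\mathcal E_Q$. Substituting the upper bound into (31) proves (29). ∎

### B. Induction from fast to slow scales

Write $A_{U,I}(v)=\mathsf a_{g^2(U\wedge1),\,I}(g^2(v\wedge1))$ for $0\le v\le U$.

**Lemma 4.** *Fix $U$. Along any sequence of $U$-windows with $\mathcal E_Q\to0$,*

$$\sup_{0\le v\le U}|\bar a_v-A_{U,I_U}(v)|\to0.$$

*Proof.* By compactness, it suffices to treat a subsequence along which $I_U$, $\bar a_U$ and $\bar a_0$ converge, to $I'$, $c'$ and $q'$. We may also assume that the image of $\varrho|_{[0,U]}$ under $v\mapsto\bar a_v$ converges weakly to a measure $\mu$.

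By Lemma 3, the limit $\Phi$ of $\Phi_Q$ is 1-Lipschitz and is the identity on $[c',q']$, which contains the support of $\mu$. So $\mu$ is the profile for $(g^2(U\wedge1),I')$. The function $\Phi$ is constant above $q$ and has derivative strictly below one on $(0,c)$. Hence $[c',q']=[c,q]$.

The monotone functions $\bar a_v$ therefore converge pointwise to the continuous function $A_{U,I'}$, including at the endpoints. Such convergence is uniform. Proposition 1 allows us to replace $I'$ by $I_U$. ∎

**Proposition 3.** *For the single $b$-window $Q=[0,T)$, we have $\mathcal E_Q\to0$.*

*Proof.* Call $U$ *settled* if the average of $V_Q$ over the $U$-windows tends to zero. By Lemma 2 and Proposition 2, the average of $\mathcal E_Q$ then tends to zero as well. We show that $b$ is settled.

*Step 1: The fastest neurons.* Let $U_0=\min\{b,1,8/g^2\}$. For $t,s$ in one $U_0$-window, (15) and $|\sigma'|\le1/4$ give

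$$\|\eta(t)-\eta(s)\|^2\le\frac{g^2}{16}\int_0^{U_0}\|M_v(t)-M_v(s)\|^2dv+K\big(e(t)+e(s)\big).$$

Average over such pairs and use $\|M_v-M_{U_0}\|_T\le\|\eta-M_{U_0}\|_T$. This gives

$$\|\eta-M_{U_0}\|_T^2\le\tfrac12\|\eta-M_{U_0}\|_T^2+o(1).$$

So $\|M_v-M_{U_0}\|_T\to0$ uniformly in $v\le U_0$, and $U_0$ is settled.

*Step 2: Advancing by a fixed amount.* Suppose $U\ge U_0$ is settled, and let $U<U'\le b$. By Lemma 4,

$$\int_0^U\big\langle|a_v(t)-A_{U,I_U(t)}(v)|^2\big\rangle\,\varrho(dv)\to0. \tag{33}$$

On a $U'$-window $Q'$, the function $I_U(t)$ equals a constant plus $\int_U^{U'}F(a_u(t),a_u(t))\,\varrho(du)$. Therefore

$$\operatorname{Var}_{Q'}(I_U)\le K\int_U^{U'}\operatorname{Var}_{Q'}(a_u)\,\varrho(du).$$

By (33) and the Lipschitz bound in Proposition 1, the labels $v\le U$ contribute at most $K\langle\operatorname{Var}_{Q'}(I_U)\rangle+o(1)$ to $\langle V_{Q'}\rangle$. For $u\in[U,U']$, (28) and (29) give

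$$g^2U_0\operatorname{Var}_{Q'}(a_u)\le K\mathcal E_{Q'}.$$

Combining these estimates with Lemma 2 and Proposition 2, we get

$$\langle V_{Q'}\rangle\le K\int_U^{U'}\langle\operatorname{Var}_{Q'}(a_u)\rangle\,\varrho(du)+o(1)\le K_1(U'-U)\langle V_{Q'}\rangle+o(1).$$

The constant $K_1$ does not depend on $U$ or $U'$. Thus $U'$ is settled whenever $U'-U\le1/(2K_1)$, and finitely many steps reach $b$. ∎

### C. Overlaps and marginality: proof of Theorems 1 and 2

Take $U=b$, so that $I_U$ is the number $I$ in (8). Choose $(t,s)$ as in Theorem 2. Proposition 3 and Lemmas 3 and 4 give

$$\big(r_v(t,s),\,a_v(t),\,a_v(s)\big)\to\big(A(u)\wedge A(v),\,A(v),\,A(v)\big) \tag{34}$$

in mean square over $(t,s)$ and $v\le b\wedge1$. Substitution into (20) yields $C(t,s)\to\Phi(A(u))=A(u)$ in mean. With Lemma 1, this proves Theorem 2.

Substituting (34) into (21) gives, in mean over the $u$-windows,

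$$\kappa_u(Q)\to\int_0^uF_1(A(u),A(v))\,\varrho(dv). \tag{35}$$

If $g^2(u\wedge1)F_1(q,q)\le1$, then $A=q$ on $[0,u]$, and the integral equals $g^2(u\wedge1)F_1(q,q)$. Otherwise $A(u)\in[c,q)$. Since $\mu$ has no atom there, (17) identifies the integral as $\Phi'(A(u))=1$.

The factor $|1+i\tau(v)/\tau(u)|^{-2}$ converges boundedly to $\mathbf 1_{v<u}$ for $v\ne u$. By Lemmas 1 and 2, $\kappa^Q(i/\tau(u))$ has the same limit as $\kappa_u(Q)$. When $u\ge1$, so does $\kappa^Q(0)$. Proposition 1 identifies this last limit as $\min\{1,\kappa_0\}$. ∎

### D. Response to a cue: proof of Theorem 3

For $v\le b\wedge1$, let $z_v(t)=M_v(t)-M_b$. The kernel $\mathbb E\,z_v(t)z_v(s)$ is obtained by centering $r_v(t,s)$ in each time variable. By (34) with $u=b$, its mean square over $t,s,v$ tends to zero.

The norm of the operator $\langle z_v(t)\otimes z_v(t)\rangle$ is at most its Hilbert–Schmidt norm. Hence, for any random variable $X$ that does not vary with $t$,

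$$\big\langle(\mathbb E\,z_v(t)X)^2\big\rangle\le\|X\|^2\,\big\langle(\mathbb E\,z_v(t)z_v(s))^2\big\rangle_{[0,T)}^{1/2}. \tag{36}$$

The same holds in the second trial.

Put $R_L=\mathbb E\,M_bM_b'$. It is nonnegative by Lemma 1, and it is at most $\|M_b\|^2$, which tends to $c$. For independent uniform times $t,s$,

$$\mathbb E\,M_v(t)M_v'(s)-R_L=\mathbb E\,z_v(t)M_v'(s)+\mathbb E\,M_bz_v'(s).$$

Both terms on the right vanish in mean square by (36).

Now average the cross-covariance equation of Lemma 1 over $t,s$. By Lemma 2 and (34), any limit point $R\in[0,c]$ of $R_L$ satisfies

$$R=\frac{g^2}4+g^2(1-b)_+F(a_\times,a_{\rm in})+\int F(R,a)\,\mu(da)=\Phi(R)-\epsilon .$$

On $[0,c]$, the function $\Phi(x)-x$ decreases strictly from $I>\epsilon$ to zero. This determines $R$. By Lemma 1, the observable in Theorem 3 tends to $2\|M_b\|^2-2R_L$ at fixed $L$, and this tends to $2(c-R)$.

Finally, $\Phi'(c-)=\min\{1,\kappa_0\}$ and $\Phi''(c-)=\int F_2(c,a)\,\mu(da)>0$. Expanding $\Phi(R)-R=\epsilon$ at $c$ gives (11). ∎

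## V. Discussion and outlook

In the broad-timescale limit, the equality found in [6] needs no tuning of the coupling strength. Whenever $\kappa_0>1$, fluctuations adjust the time-averaged gains until it holds. Theorem 3 gives this phase the two properties sought for working memory: the averaged firing pattern does not depend on the noise realization, and it has infinite susceptibility to a trace held by the slow neurons.

The marginal state is not an equilibrium. For $b\ge1$ and $\kappa_0>1$, (34) shows that the instantaneous gains give $g^2\mathbb Eh^2\to\int F_1(a,a)\,\mu(da)>1$. The fastest fraction $u_*$ of the neurons contributes exactly one to this integral. Each longer window admits more neurons into the loop, and the additional averaging lowers their gains by exactly the compensating amount.

The results have definite limits. They concern the edge function, and we do not locate individual eigenvalues or exclude outliers. The limit is taken in a fixed order and without a rate. The trained networks of [7] have only a fivefold range of timescales, so we make no quantitative prediction for them.

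Two extensions would need new arguments. A tonic drive away from half-maximal firing removes the symmetry behind (13). At fixed mean degree, the input is no longer Gaussian and the profile would have to describe whole distributions. Whether the marginal phase persists in these settings remains open.

## Appendix A: The mean-field limit

We prove Lemma 1 by the standard route of local convergence (see [19]) followed by a central limit theorem. Here $L$ and a time horizon $T'$ are fixed, and constants may depend on them.

*Step 1: The limiting equation.* The right side of (15) maps continuous positive semidefinite kernels to kernels of the same kind. It maps nonnegative kernels into $[g^2/4,g^2/2]$.

Suppose two kernels differ by at most $\delta(t)$ on $[0,t]^2$. Since $f$ is Lipschitz and $\tau\ge1$, their images differ by at most $K\int_0^t\delta(p)\,dp$. Picard iteration therefore gives existence, uniqueness and the bounds. Gronwall's inequality gives stability under uniformly small errors in the equation.

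*Step 2: Large size.* Let $x^{[n]}$ be the Picard iterates of (3), started from zero. For $n\ge1$, induction gives

$$\sup_{t\le T'}|x_i(t)-x_i^{[n]}(t)|\le4\,\frac{(T'/4)^n}{n!}\,(|W|^n\mathbf 1)_i ,$$

where $|W|$ is the entrywise absolute value. Both $x_i^{[n]}$ and this bound depend only on the marked incoming neighborhood of $i$ of depth $n$.

Empirical averages of bounded functions of these neighborhoods converge in probability to expectations on the Poisson$(k)$ tree. Indeed, the neighborhoods of two given vertices converge in total variation to independent trees. On the tree, the bound has mean $4(T'\sqrt k\,\mathbb E|w|/4)^n/n!$, which is summable in $n$.

The empirical averages in Lemma 1 thus converge to expectations for the process $x$ at the root. Its input is

$$\theta+k^{-1/2}\sum_{j=1}^{\mathrm{Poisson}(k)}w_j\,\sigma(x_j(t)),$$

where the $x_j$ are independent copies of $x$. They are independent of the weights $w_j$ and of the root's own marks. This input has mean $\bar\eta(t)=\sqrt k\,\mathbb Ew\;\mathbb E\psi(x(t))$ and covariance $C_k(t,s)=g^2\mathbb E\,\sigma(x(t))\sigma(x(s))$.

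*Step 3: Large degree.* Given the root label $v$, write $x=X_v+m_v$, where $X_v$ is centered and

$$\tau(v)\dot m_v=-m_v+\bar\eta,\qquad m_v(0)=0.$$

The vector $(X_v(t),X_v(s))$ is a Gaussian vector plus an independent centered compound Poisson vector. The latter has rate $k$ and jumps bounded by $K|w|/\sqrt k$.

By Lindeberg replacement, expectations of functions with three bounded derivatives differ by $O(k^{-1/2})$ from those for a centered Gaussian with the same covariance. This is uniform in $v,t,s$. Since $\psi$ is odd, $\mathbb E\psi(X_v(t))=O(k^{-1/2})$.

*Step 4: Inhibition removes the mean.* If $\mathbb Ew=0$, then $m_v=0$. Suppose $\mathbb Ew<0$. The variances of $X_v$ are bounded. As long as $\sup_v|m_v|\le1$, the mean value theorem therefore gives

$$\mathbb E\psi(X_v+m_v)=O(k^{-1/2})+\alpha_v(t)m_v,\qquad1/K\le\alpha_v(t)\le1/4 .$$

Put $H(t)=\int_0^t\bar\eta$ and $\Lambda(t)=\int_0^t\sup_v|m_v|$. Then $\tau(v)m_v=H-\int_0^tm_v$, so

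$$\dot H=O(1)-\sqrt k\,|\mathbb Ew|\int_0^1\frac{\alpha_v}{\tau(v)}\Big(H-\int_0^tm_v\Big)dv .$$

It follows that $|H|$ decreases whenever $|H|>\Lambda+Kk^{-1/2}$. Since $H(0)=0$ and $\Lambda$ is nondecreasing, $|H|\le\Lambda+Kk^{-1/2}$. Consequently $\dot\Lambda\le2\Lambda+Kk^{-1/2}$.

Gronwall's inequality gives $\sup_v|m_v|=O(k^{-1/2})$. For large $k$, this also keeps $\sup_v|m_v|$ below one up to time $T'$.

Steps 3 and 4 show that $C_k$ solves (15) with error $O(k^{-1/2})$. Step 1 gives $C_k\to C$, and the stated limits follow. For two trials, apply the same argument to the pair $(x,x')$ and its $2\times2$ covariance kernel. ∎

## Appendix B: The edge function for gains that depend on the weights

For $\operatorname{Re}z\ge0$, the number $z$ is an eigenvalue of $\mathcal T^{-1}(-\mathbb 1+W\mathcal H)$ exactly when $1$ is an eigenvalue of the loop matrix $WD$, where $D=\mathcal H(\mathbb 1+z\mathcal T)^{-1}$. The following statement needs no independence between $D$ and $W$.

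**Proposition 4.** *Let $D$ be diagonal with $|D_{ii}|\le1$, depending arbitrarily on $W$. For every fixed $n$, as $N\to\infty$ and then $k\to\infty$,*

$$\frac1N\|(WD)^n\|_{\rm HS}^2-\Big(\frac{g^2}N\sum_i|D_{ii}|^2\Big)^n\to0\quad\text{in probability.}$$

*Proof.* Expand the squared Hilbert–Schmidt norm over pairs of directed walks of length $n$ with common endpoints. Unless both walks are the same simple path, their union has at least as many edges as vertices. Such pairs have total expected absolute weight $O(1)$ at fixed $k$.

Put $\Gamma_{ij}=W_{ij}^2$ and $E=|D|^2$. The same count shows that the normalized squared norm equals $N^{-1}\mathbf 1^\top(\Gamma E)^n\mathbf 1+o(1)$. It remains to replace $\Gamma$ by its mean $\bar\Gamma=g^2\mathbf 1\mathbf 1^\top/N$.

Symmetrization and the sub-Gaussian maximal inequality over the $4^N$ pairs of sign vectors give

$$\mathbb E\sup_{y,y'\in[-1,1]^N}|y^\top(\Gamma-\bar\Gamma)y'|\le K\sqrt N\,\Big(\mathbb E\sum_{i,j}\Gamma_{ij}^2\Big)^{1/2}\le\frac{KN}{\sqrt k}. \tag{37}$$

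Telescoping the replacement produces $n$ terms $y^\top(\Gamma-\bar\Gamma)y'$. In each of them $y'$ is bounded, and $0\le y\le(\Gamma^\top)^j\mathbf 1$ for some $j<n$.

A second-moment calculation on the Poisson tree shows that $(\Gamma^\top)^j\mathbf 1-g^{2j}\mathbf 1$ has mean square $O(1/k)$ per entry, and that $\Gamma\mathbf 1$ has bounded mean square. Truncate $y$ at $g^{2j}$. The truncated part contributes $O(N/\sqrt k)$ in expectation by (37), and the excess contributes $O(N/\sqrt k)$ by Cauchy–Schwarz. ∎
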